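\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\Kt}{\operatorname{Kt}}
\newcommand{\init}{\operatorname{init}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\orr}{\operatorname{or}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\Wr}{\mathit{Wr}}
\newcommand{\Mv}{\mathit{Mv}}

\title{Geometry of Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular learning theory attaches a learning coefficient to the problem of synthesising a Turing machine from examples. Until now the machines have been stopped after a fixed number of steps, which makes every problem finite and bounds the coefficient by program length. We remove the cutoff and show that the coefficient then measures running time. In one fixed finite-dimensional space of noisy Turing machines with the uniform prior, the learning coefficient of every deterministic synthesis problem agrees up to constants with its average-case time exponent. In particular, it is finite exactly when the problem can be solved in randomised heuristic polynomial time with logarithmic advice. The free energy of every dataset is bounded above and below by its Levin complexity. Finally, a function lies in $\mathsf P$ if and only if it is computed by a machine at whose code the loss satisfies a H\"older inequality.
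\end{abstract}

\section{Introduction}

A system that learns programs from examples has to choose among the many programs that fit, and the grounds on which it chooses determine what it can learn. There are two classical proposals. Solomonoff prefers programs that are short \cite{solomonoff}. Levin and Schmidhuber prefer programs that are both short and fast \cite{levin,schmidhuber,filan}. In each case the preference is written into the prior by hand.

Clift, Murfet and Wallbridge \cite{cmw} proposed that such a preference can come from geometry. They embed the codes of Turing machines in a compact space $W$ of noisy codes and give $W$ the uniform prior. The posterior is then governed by the singularities of the loss, through the real log canonical threshold (RLCT), or learning coefficient, $\lambda$ \cite{watanabe}. They bound $\lambda$ by a multiple of the length of the shortest solution, and suggest reading it as a refinement of Kolmogorov complexity. Later work has related the singularities to error correction, control flow and symmetry \cite{mt,snikkers}.

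All of this work stops the machine after a fixed number $t$ of steps, see \cite[Appendices A.3, A.4]{mt}. Such a machine sees at most $t$ input symbols, so what is being learned is a finite table. The difference between a feasible and an infeasible function cannot be expressed. What does the geometry measure when the target is a function on all strings, and the machine runs until it halts?

We show that it measures time. One direction has a simple cause. A code at distance $\delta$ from the boundary of $W$ halts with probability at least about $\delta$ in every step, so long computations are confined to a thin layer. The main work is in the converse, which says that description length and a logarithmic charge for time are the only costs. A space $W$ with finitely many classical codes turns out to contain every program of every length, each with its Solomonoff weight divided by a polynomial in its running time.

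\subsection{Contributions}

We fix a sufficiently large alphabet and set of states, use the naive Bayesian relaxation of a Turing machine \cite{cm,cmw}, and take the output to be the first verdict that the machine reaches. In this setting:
\begin{itemize}
\item We determine the learning coefficient up to constants, for every Boolean function and every distribution of inputs (Theorem~\ref{thm:main}). As one consequence, satisfiability has finite learning coefficient under all input distributions of finite mean length if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$ (Corollary~\ref{cor:sat}).
\item We show that the free energy of a dataset is its description length, with coefficient one, plus $\Theta(\log T)$ for running time $T$ (Theorem~\ref{thm:free}). Thus the uniform prior on $W$ is a speed prior.
\item We characterise $\mathsf P$ by the behaviour of the loss near a single classical code, with the alphabet and states now allowed to depend on the function (Theorem~\ref{thm:P}).
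\item We give a problem with an exact classical solution whose free energy on $n$ examples is at least of order $n/\log^4 n$ (Corollary~\ref{cor:slow}). So the bound of \cite[Theorem 4.1]{cmw} has no analogue without the cutoff.
\end{itemize}

The closest comparison between evidence and algorithmic probability is due to Troiani and Murfet \cite{tm}. They show that Solomonoff's distribution dominates the evidence of any computable model which is uniformly Lipschitz and uniformly positive. Those hypotheses fail here, but our lower bounds use their device of sampling the parameter digit by digit. We obtain bounds in both directions, and they involve time. For a related comparison between weight norm and Kolmogorov complexity see \cite{musat}.

The upper bounds draw on two old ideas. One is to suppress errors by voting \cite{vonneumann}. Turing machines with randomly sampled faults are studied in \cite{asarin,capuni}, and relations between robustness and complexity in \cite{blanc}. The other idea is to store advice in the digits of a real weight \cite{siegelmann,balcazar}. There the weights are exact. Here the construction must work on a set of inverse polynomial volume, where only logarithmically many digits can be prescribed, and it must recover the same long program on every input.

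\section{Preliminaries}\label{sec:prelim}

\textbf{Smooth relaxation.} Fix a tape alphabet $\Sigma\supseteq\{\square,A,B\}$ and a set of states $Q\supseteq\{\init,0,1\}$. The states $0$ and $1$ are the \emph{verdicts} reject and accept. Write $\Delta Z$ for the simplex of distributions on a finite set $Z$, and identify $Z$ with its vertices. The space of \emph{noisy codes} is
\[
W=\prod_{(\sigma,s)\in\Sigma\times Q}\Delta\Sigma\times\Delta Q\times\Delta\{-1,0,1\},
\]
and its vertices are the \emph{classical codes}. Let $d=\dim W$, let $\varphi$ be the uniform probability measure on $W$, and let $|\cdot|$ be the supremum norm.

Given $w\in W$ and an input $x\in\{A,B\}^*$, the configuration at time $t$ consists of a distribution $S_t\in\Delta Q$ for the state and a distribution $Y_{u,t}\in\Delta\Sigma$ for the square at each position $u\in\mathbb Z$ relative to the head. At time $0$ the state is $\init$ and $x$ is written from position $0$ rightwards on a blank tape. One step is
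\begin{align}
(\Wr_t,S_{t+1},\Mv_t)&=\sum_{\sigma,s}Y_{0,t}(\sigma)\,S_t(s)\,w_{\sigma,s},\label{eq:step}\\
Y_{u,t+1}&=\sum_{e\in\{-1,0,1\}}\Mv_t(e)\,\widehat Y_{u+e,t},\label{eq:move}
\end{align}
where $\widehat Y_{0,t}=\Wr_t$ and $\widehat Y_{u,t}=Y_{u,t}$ for $u\ne0$.

These are the equations of a smooth Turing machine \cite[Appendix H]{cmw} with $w$ in place of the transition function; see also \cite{xu}. They are the naive relaxation of the pseudo-universal Turing machine (pseudo-UTM, in the sense of \cite[\S2.1]{snikkers}) that keeps one head on each entry of the code and simulates a step in a single move. The \emph{staged} pseudo-UTM of \cite{cmw} gives different equations, which we discuss in Remark~\ref{rem:staged}.

\medskip\noindent\textbf{Halting.} Give the pseudo-UTM one more square, on which it records the first verdict that the simulated machine visits. In the naive relaxation the probability of finding $y\in\{0,1\}$ on this square increases with time to
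\begin{equation}\label{eq:model}
p(y|x,w)=\sum_{t\ge1}S_t(y)\prod_{1\le i<t}\big(1-S_i(0)-S_i(1)\big).
\end{equation}
This is our model. For a classical code it is the usual meaning of halting with output $y$. The same product formula is used for halting in neural random-access machines \cite{kurach}.

\medskip\noindent\textbf{Time-bounded programs.} To measure complexity we use ordinary multitape machines with an input $x$ and a one-way program tape holding $\pi\in\{0,1\}^{\mathbb N}$. Fix such a machine $\V$ which is efficiently universal: every other machine $M$ has a prefix $\langle M\rangle$ such that $\V(\langle M\rangle\pi,x)$ simulates $T$ steps of $M(\pi,x)$ in $O(T^2)$ steps. Let $\V^T(\pi,x)\in\{0,1,\bot\}$ be the output produced within $T$ steps, where $\bot$ means none. It depends only on the first $T$ bits of $\pi$. Probabilities over $\pi$ refer to fair coin tosses.

The letters $c$ and $C$ denote positive constants that depend only on $\Sigma$, $Q$ and $\V$, and may change from line to line. We call $(\Sigma,Q)$ \emph{large} if $|\Sigma|$ and $|Q|$ are at least the sizes required by the single machine built in Appendix~\ref{app:reader}. These sizes do not depend on the synthesis problem.

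\section{Unbounded Synthesis as Singular Learning}

\begin{definition}
A \emph{synthesis problem} is a function $f:\{A,B\}^*\to\{0,1\}$ together with a probability distribution $q$ on $\{A,B\}^*$. Its \emph{Kullback--Leibler divergence} and its \emph{error} are
\[
K(w)=-\sum_x q(x)\log p(f(x)|x,w),\qquad E(w)=\sum_xq(x)\big(1-p(f(x)|x,w)\big).
\]
\end{definition}

We do not assume that $f$ or $q$ is computable. A \emph{dataset} is a finite list $D=\{(x_i,y_i)\}_{i=1}^n$ in which equal inputs have equal labels. Its \emph{evidence} and \emph{free energy} are
\[
Z(D)=\int_W\prod_{i=1}^np(y_i|x_i,w)\,d\varphi(w),\qquad F(D)=-\log Z(D).
\]
Let $D_n$ consist of $n$ independent samples from $q$, labelled by $f$. Then $\mathbb E F(D_n)$ is the sum of the expected Bayes generalisation errors on the first $n$ examples.

\begin{definition}
The \emph{learning coefficient} of the synthesis problem is
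\[
\lambda(f,q)=\limsup_{n\to\infty}\frac{\mathbb EF(D_n)}{\log n}\in[0,\infty].
\]
\end{definition}

Without a cutoff $K$ need not be analytic, so resolution of singularities is unavailable. The learning coefficient nevertheless keeps its geometric meaning.

\begin{lemma}\label{lem:volume}
For every synthesis problem,
\[
\lambda(f,q)=\limsup_{\varepsilon\to0}\frac{\log\varphi\{K\le\varepsilon\}}{\log\varepsilon}=\limsup_{\varepsilon\to0}\frac{\log\varphi\{E\le\varepsilon\}}{\log\varepsilon}.
\]
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:poly}. When $K$ is analytic and has a zero, the middle expression is the RLCT \cite[Theorem 7.1]{watanabe}.

\section{Polynomial Time}\label{sec:poly}

\begin{definition}
The \emph{time exponent} $\tau(f,q)\in[1,\infty]$ is the infimum of the $a\ge1$ such that, for all large $n$,
\[
\Pr_\pi\Big[\ \Pr_{x\sim q}\big[\V^{\lceil n^a\rceil}(\pi,x)\ne f(x)\big]\le\tfrac1n\ \Big]\ge n^{-a}.
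\]
\end{definition}

Finiteness of $\tau$ means that a randomised algorithm computes $f$ outside a set of probability $1/n$ in time $\operatorname{poly}(n)$, given $O(\log n)$ bits of advice that may depend on $n$ and on its coins but not on $x$. Indeed, such advice can point to a good program among $n^{a+1}$ random ones, and conversely it can be guessed. This is heuristic polynomial time \cite{bogdanov}, with the kind of advice introduced by Trevisan and Vadhan \cite{trevisan}. Our main theorem identifies it with finiteness of the learning coefficient.

\begin{theorem}\label{thm:main}
Let $(\Sigma,Q)$ be large. For every synthesis problem,
\[
c\,\tau(f,q)-1\le\lambda(f,q)\le C\,\tau(f,q).
\]
The lower bound holds for all $\Sigma$ and $Q$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:poly}.

\begin{remark}
The exponent $\tau$ does not refer to $W$. Hence $1+\lambda$ is independent of the large pair $(\Sigma,Q)$ up to a constant factor, uniformly over all synthesis problems. This plays the role of the invariance theorem for Kolmogorov complexity.
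\end{remark}

\begin{corollary}\label{cor:sat}
Let $(\Sigma,Q)$ be large. Then $\mathsf{NP}\subseteq\mathsf{BPP}$ if and only if $\lambda(\mathrm{SAT},q)<\infty$ for every $q$ of finite mean length.
\end{corollary}

Randomness and advice appear because $\lambda$ takes all of $W$ into account. Both disappear if we look at the singularity of one classical code. With a cutoff, $E$ is a polynomial and is therefore Lipschitz at every solution. Without one, even H\"older continuity is a strong condition.

\begin{definition}
A classical code $w^*$ is a \emph{tame solution} for $f$ if for every $q$ of finite mean length there are $\alpha,L>0$ such that $E(w)\le L|w-w^*|^\alpha$ for all $w\in W$.
\end{definition}

\begin{theorem}\label{thm:P}
A function $f$ lies in $\mathsf P$ if and only if it has a tame solution for some $\Sigma$ and $Q$.
\end{theorem}

\section{Thermodynamics of Running Time}\label{sec:thermo}

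\subsection{Every program occupies a region}

In the thermodynamic picture of \cite{cmw} a program is a region of $W$, and the logarithm of its volume is its entropy. The next theorem finds such a region for every program of $\V$, however long. Say that $w\in W$ \emph{implements} $\pi\in\{0,1\}^T$ if
\[
p\big(\V^T(\pi,x)\,\big|\,x,w\big)\ge1-\tfrac1T\qquad\text{for every $x$ with }\V^T(\pi,x)\ne\bot .
\]

\begin{theorem}\label{thm:embed}
Let $(\Sigma,Q)$ be large. For every $T\ge2$ and every $\Pi\subseteq\{0,1\}^T$,
\[
\varphi\{w: w\text{ implements some }\pi\in\Pi\}\ \ge\ T^{-C}\,\frac{|\Pi|}{2^T}.
\]
\end{theorem}

The proof occupies Appendices~\ref{app:stable} and~\ref{app:reader}, and has three parts. First, equation \eqref{eq:step} copies each error into the symbol, the state and the move, so errors can multiply at every step. We compile machines so that errors only add. Second, a fixed machine extracts $\pi$ from its own noisy code by iterating an expanding map. Noise changes which codes yield $\pi$, but a lower bound on their measure survives. Third, the expanding map would also amplify the influence of the input, and so produce a different program for each $x$. To prevent this the machine first walks far into the blank tape, where we show that it forgets $x$ exponentially fast.

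\subsection{Free energy is Levin complexity}

For a dataset $D$ put $|D|=2+\sum_i(|x_i|+1)$ and
\[
\mathbf m_T(D)=\Pr_\pi\big[\V^T(\pi,x_i)=y_i\text{ for all }i\big],\qquad
\Kt_a(D)=\min_{T\ge|D|}\big(-\log\mathbf m_T(D)+a\log T\big).
\]
The term $-\log\mathbf m_T(D)$ is the description length of the labels in time $T$, in the probabilistic form familiar from \cite{goldberg}. So $\Kt_a$ is Levin's complexity with weight $a$ on time.

\begin{theorem}\label{thm:free}
Let $(\Sigma,Q)$ be large. For every dataset $D$,
\[
\Kt_c(D)-\log|D|-C\ \le\ F(D)\ \le\ \Kt_C(D).
\]
The lower bound holds for all $\Sigma$ and $Q$.
\end{theorem}

It follows that a short but slow solution can be almost useless to the Bayesian learner.

\begin{corollary}\label{cor:slow}
There are a computable $f$ and a distribution $q$ of finite mean length such that, for all $\Sigma$ and $Q$, we have $\mathbb EF(D_n)\ge cn/\log^4n$ for all large $n$. In particular this holds when $W$ contains a classical code computing $f$.
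\end{corollary}

Both are proved in Appendix~\ref{app:thermo}.

\begin{remark}\label{rem:staged}
A cycle of the staged pseudo-UTM fails to select any tuple with a probability that is at most $1/e$ \cite[Appendix I]{cmw}. Appendix~\ref{app:sim} therefore applies to it with different constants. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:free}, and Corollary~\ref{cor:slow}, hold for it with the same proofs. However, that failure probability is of first order in the uncertainty of the configuration, and our voting does not suppress it. We do not know whether the upper bounds hold for the staged machine.
\end{remark}

\section{Discussion}

Once machines may run until they halt, the geometry of program synthesis detects computational complexity. H\"older continuity at a classical code characterises $\mathsf P$, and Watanabe's law $\mathbb EF(D_n)=O(\log n)$ holds exactly for the problems that are feasible on average. A Bayesian learner with unlimited computing power and a flat prior thus prefers fast programs, for reasons of volume alone.

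The constants are poor: our $C$ is proportional to $\dim W$, and we have not tried to make the machine small. The lower bounds rely on the first verdict being final. If instead the machine may revise its answer forever, one is led to ask whether the naive relaxation admits a threshold theorem like that of \cite{capuni}. We leave this open.

\appendix

\section{Simulating a Noisy Code}\label{app:sim}

Let $\delta(w)$ be the smallest probability occurring in $w$. By \eqref{eq:step} and \eqref{eq:model}, for $t\ge1$ and $y\in\{0,1\}$,
\begin{equation}\label{eq:leak}
S_t(y)\ge\delta(w),\qquad p(y|x,w)\ge\delta(w).
\end{equation}
In particular $p(0|x,w)+p(1|x,w)=1$ when $\delta(w)>0$. Also $\varphi\{w:\delta(w)\le\delta\}\le C\delta$ for every $\delta>0$.

\begin{lemma}\label{lem:eval}
Let $N\ge2$ and $\delta(w)\ge1/N$. From $x$ and the first $CN^2$ binary digits of the coordinates of $w$, one can compute in time $N^C$ a rational $\tilde p\in[0,1]$ with $|\tilde p-p(1|x,w)|\le N^{-2}$.
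\end{lemma}

\begin{proof}
By \eqref{eq:leak}, the terms of \eqref{eq:model} with $t>N^2$ sum to at most $e^{-2N}\le N^{-2}/2$. The other terms depend only on the squares within distance $N^2$ of the head. Each step is given by fixed polynomials, so it multiplies numerical errors by at most $C$. Arithmetic with $CN^2$ digits therefore suffices.
\end{proof}

Deleting one coordinate from each simplex identifies $W$ with a subset of $[0,1]^d$, and $\varphi$ with a multiple of Lebesgue measure. We may arrange to keep any given coordinate $w_\ell$.

The \emph{sampler} is the following machine. It reads parameters $(\ell,j,i)$, with $0\le j\le i$ and $i\ge1$, from the program tape, in a self-delimiting code of length at most $4\log_2i+C$. It draws $w_\ell$ uniformly from $[0,2^{-j}]$ and the other $d-1$ coordinates uniformly from $[0,1]$, reading only the digits that Lemma~\ref{lem:eval} needs for $N=2^i$. It then computes $\tilde p$. We will use two different rules for turning $\tilde p$ into an output.

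For either rule, a random program makes $\V$ run the sampler with given parameters with probability at least $ci^{-4}$. Given this, the law of $w$ dominates $c2^j\varphi$ on $W\cap\{w_\ell\le2^{-j}\}$. The digits of $w$ do not depend on $x$.

\section{Stable Codes}\label{app:stable}

\textbf{Register machines.} A \emph{gate} is a polynomial $g(z)=\sum_{i=0}^3g_i\binom3iz^i(1-z)^{3-i}$ with all $g_i\in[0,1]$. A \emph{register machine} is a one-tape Turing machine in which each square holds, besides a letter, a number $z\in[0,1]$ that is initially $0$. It has letters $\Gamma\supseteq\{\square,A,B,\langle0\rangle,\langle1\rangle\}$ and a finite set $\mathcal C$ of control states, among them two halting states $\kappa_0$ and $\kappa_1$. The instruction for control state $\kappa$ and letter $\gamma$ consists of a state $\nxt(\kappa,\gamma)$, a move, and one of four actions on the scanned square:
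\begin{itemize}
\item \emph{write} a given letter;
\item apply a given \emph{gate} to the register;
\item \emph{copy} into the register that of the square scanned by the previous instruction, which must have been a write;
\item \emph{test} the register, by writing $\langle\beta\rangle$ if it is close to $\beta\in\{0,1\}$.
\end{itemize}
We need not define tests of other values. Instead, a \emph{transcript} on input $x$ is an initial segment of the run in which the outcome of every test is prescribed. Halting states carry an instruction that does nothing, and this counts as the last instruction of a halting transcript.

\medskip\noindent\textbf{Compilation.} We turn a register machine into a noisy code $w^0$, with four steps for each instruction. Let
\[
\Sigma_0=\Gamma\times\big(\{\ast\}\cup(\mathcal C\times\{1,2,3\})\big)\times\{0,1\},\qquad Q_0=\Sigma_0^4\sqcup\{0,1\}.
\]
A symbol consists of a \emph{letter}, a \emph{tag} and a \emph{bit}, and we identify $\gamma\in\Gamma$ with $(\gamma,\ast,0)$. Suppose $\Sigma\supseteq\Sigma_0$ and $Q\supseteq Q_0$. The code $w^0$ treats surplus symbols as $\square$, and treats verdicts and surplus states as $\init$. We suppress these identifications, which increase none of the norms below.

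The state stores the last four symbols read. A row of the code is thus indexed by a \emph{window} $(\sigma_4,\dots,\sigma_0)$, where $\sigma_j$ was read $j$ steps ago. The next state is the verdict $y$ if $\sigma_1$ has tag $(\kappa_y,1)$ and $\sigma_0$ has tag $(\kappa_y,2)$. Otherwise it is $(\sigma_3,\dots,\sigma_0)$.

The symbol and the move are decided by a vote. For $j\le3$, an entry $\sigma_j$ with letter $\gamma$ and tag $(\kappa,i)$ votes for $(\kappa,i+j)$ if $i+j\le3$, and for $(\nxt(\kappa,\gamma),i+j-4)$ otherwise. Entries with tag $\ast$ do not vote. Unless exactly one pair $(\kappa,i)$ has two or more votes, the code rewrites $\sigma_0$ and stays. If there is such a pair, we call $i$ the \emph{tick}.

At ticks $i\le2$ the code rewrites $\sigma_0$ with its tag replaced by $(\kappa,i+1)$, and stays. At tick $3$, let $\gamma$ be the majority letter of $\sigma_0,\sigma_1,\sigma_2$, or $\square$ if there is none. The code makes the move of the instruction for $(\kappa,\gamma)$ and writes the tag $\ast$, together with the following letter and bit.
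\begin{itemize}
\item Write: the given letter and the bit of $\sigma_0$.
\item Gate: the letter $\gamma$ and a bit that is $1$ with probability $g_l$, where $l$ is the sum of the bits of $\sigma_0,\sigma_1,\sigma_2$.
\item Copy: the letter $\gamma$ and the bit of $\sigma_4$.
\item Test: the letter $\langle\beta\rangle$ and the bit $\beta$, where $\beta$ is the bit of $\sigma_0$.
\end{itemize}
Finally, $\init$ consists of the four symbols that would be read during a dummy instruction leading to the starting control state. If the machine has no gates then $w^0$ is a classical code.

A transcript prescribes the tick and the move $e_t$ at each step, and the letter and tag of each square at each time. A symbol is \emph{wrong} for a square if it is not an element of $\Sigma_0$ with the prescribed letter and tag. Among any four consecutive prescribed reads exactly three vote, and all three vote for the prescribed pair. So we have the following.

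\begin{quote}
(V) If a window has at most one wrong entry, then $(\kappa,i)$, and at tick $3$ also $\gamma$, are those prescribed by the transcript.
\end{quote}

Label squares by their \emph{depth} $h$, the distance to the left of the initial head position according to the transcript. That is, put $h_t=-(e_0+\dots+e_{t-1})$ and $X_{h,t}=Y_{h_t-h,t}$, and define $\widehat X$ likewise. Then \eqref{eq:move} becomes
\begin{equation}\label{eq:depth}
X_{h,t+1}=\sum_e\Mv_t(e)\,\widehat X_{h+e_t-e,\,t}.
\end{equation}
The \emph{register} of square $h$ is the mass that $X_{h,t}$ gives to symbols with bit $1$. The value \emph{assigned} by a gate or a copy is the register just after that instruction. The initial value $0$ also counts as assigned.

\medskip\noindent\textbf{Stability.} We will need to control derivatives as well as values. Suppose that the gate coefficients are polynomials in a real parameter $\theta$. Fix a value of $\theta$ and a weight $\omega\ge0$, and for a polynomial $\psi$ put
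\[
\|\psi\|=|\psi(\theta)|+\omega|\psi'(\theta)|.
\]
This is submultiplicative. For a vector we sum over the coordinates, so for $\omega=0$ we have the $\ell^1$ norm. We assume that the gate coefficients have norm at most $2$.

\begin{lemma}\label{lem:stable}
There is $\varepsilon_0>0$, depending only on $\Sigma$ and $Q$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\eta=\varepsilon^{3/4}$, and run the code $w=(1-\varepsilon)w^0+\varepsilon v$ on $x$, where $v\in W$ does not depend on $\theta$. Consider a transcript on $x$ with at most $\varepsilon^{-1/10}$ instructions, and assume:
\begin{quote}
\textup{(H)} At the start of each instruction all registers have norm at most $2$. At the start of each test with prescribed outcome $\beta$, the scanned register $z$ satisfies $\|z-\beta\|\le\varepsilon^{2/3}$.
\end{quote}
Then the following hold along the transcript.
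\begin{enumerate}
\item[(a)] $\|\Mv_t-e_t\|\le C\varepsilon$, where $e_t$ is viewed as a vertex of the simplex.
\item[(b)] Let $z$ be the value last assigned to a register. Until the next assignment the register stays within $\eta$ of $z$. A gate $g$ applied to it assigns a value within $\eta$ of $g(z)$, and a copy of it assigns a value within $\eta$ of $z$. All distances are in the norm $\|\cdot\|$.
\item[(c)] If the transcript halts in $\kappa_y$ then $p(y|x,w)\ge1-\sqrt\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_t=Y_{0,t}$, let $Y_{-4},\dots,Y_{-1}$ be the entries of $\init$, and put $P_t=Y_{t-4}\otimes\dots\otimes Y_{t-1}$. The \emph{wrong part} of a square is the restriction of its distribution to the wrong symbols. We show by induction on $t$, up to the step that is prescribed to produce the verdict, that
\begin{equation}\label{eq:ind}
\text{wrong parts have norm}\le2\varepsilon^{2/3},\qquad\text{registers have norm}\le3,\qquad\|S_t-P_t\|\le\varepsilon^{2/3}.
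\end{equation}
This holds at time $0$. It implies that every square has norm at most $8$, and that $\|S_t\|\le C$.

Assume \eqref{eq:ind} up to time $t$. Call an expression \emph{small} if it is a sum of boundedly many monomials of bounded degree in the coordinates of $S_{t-4},Y_{t-4},\dots,S_t,Y_t$, where each monomial either has a coefficient of norm $O(\varepsilon)$, or has a bounded coefficient and two factors of norm $O(\varepsilon^{2/3})$. A small expression has norm at most $C\varepsilon$.

\emph{The state.} Replacing $w$ by $w^0$ in \eqref{eq:step} makes a small change. A premature verdict under $w^0$ requires both $\sigma_0$ and $\sigma_1$ to be wrong, so by \eqref{eq:ind} its contribution is small too. Hence, up to a small term, $S_{t+1}$ is obtained from $S_t$ by forgetting the oldest entry and appending $Y_t$. Four successive operations of this kind send any vector of total mass $1$ to $P_{t+1}$, and $S_0=P_0$. So $S_{t+1}-P_{t+1}$ is small, and likewise $S_t-P_t$.

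\emph{The symbol and the move.} It follows that, up to small terms, $\Wr_t$ and $\Mv_t$ are the averages of the rows of $w^0$ against $Y_{t-4}\otimes\dots\otimes Y_t$. Windows with two or more wrong entries contribute a small term. By (V) we may therefore act in every window as though $\kappa$, $i$ and $\gamma$ were the prescribed ones, at the cost of another small term. Thus $\Mv_t-e_t$ is small, which gives (a).

The same substitution describes $\Wr_t$ up to a small term. At ticks $0,1,2$ it is $Y_t$ with the prescribed tag written over the old one. This preserves the register and does not increase the norm of the wrong part. At tick $3$ the wrong part is zero, except in a test, where its norm is $\|z-\beta\|$ for the current register $z$. A write or a test preserves the register, and a copy produces the register of $Y_{t-4}$. A gate produces $G(z_0,z_1,z_2)$, where $z_j$ is the register of $Y_{t-j}$ and $G$ is the symmetric multi-affine function with $G(z,z,z)=g(z)$.

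\emph{The tape.} By \eqref{eq:depth} and (a), $\|X_{h,t+1}-\widehat X_{h,t}\|\le C\varepsilon$ for all $h$. So a register changes by at most $C\varepsilon$ in each step, except when it is assigned. With (H), this bounds the registers by $2+C\varepsilon$ and the wrong parts by $\varepsilon^{2/3}+C\varepsilon(t+1)$. Since $t\le4\varepsilon^{-1/10}$, the induction is complete. The total drift of a register between assignments is at most $C\varepsilon^{9/10}$. As $G$ is Lipschitz on bounded sets, (b) follows.

For (c), the verdicts have mass at most $C\varepsilon$ at each time before the prescribed one. At the prescribed time, \eqref{eq:ind} shows that $y$ has mass at least $1-C\varepsilon^{2/3}$. By \eqref{eq:model}, $p(y|x,w)\ge1-C\varepsilon^{9/10}-C\varepsilon^{2/3}\ge1-\sqrt\varepsilon$.
\end{proof}

The lemma applies to every initial segment of a transcript. So in checking (H) at some instruction we may use (b) for all earlier ones.

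\section{The Reading Machine}\label{app:reader}

Here we prove Theorem~\ref{thm:embed}. Let $J$ be a sufficiently large integer, and put
\[
k=2^J,\quad R=2^k,\quad\varepsilon=R^{-60},\quad\eta=R^{-45},\quad\rho=R^{-2},\quad\Lambda=\frac2{1-2\rho}.
\]
Thus $\varepsilon^{2/3}=R^{-40}$ and $\varepsilon^{-1/10}=R^6$. For $\theta\in[-1,1]$ we use the constant gates $R^{-3/4}$ and $\frac12+\rho\theta$, and the gates
\[
\orr(z)=2z-z^2,\qquad\maj(z)=3z^2-2z^3,\qquad \ell_b(z)=\tfrac12+\tfrac{4\Lambda}9\big(z-\tfrac12\big)-\tfrac12b\rho\Lambda\quad(b=\pm1).
\]
The first two have coefficients $(0,\frac23,1,1)$ and $(0,0,1,1)$. The affine map $\ell_b$ has coefficients $\ell_b(i/3)\in[0,1]$.

The \emph{reading machine} is the following register machine. Only its gate coefficients depend on $R$ and $\theta$, so $\Sigma_0$ and $Q_0$ are fixed. Its first instruction rewrites the scanned letter and moves left. It then leaves a marker next to the input, and does not scan the input again until Stage 4.

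\begin{enumerate}
\item \emph{Find the scale.} For $j=1,2,\dots$, load $R^{-3/4}$ into a register, apply $\orr$ $2^j$ times, apply $\maj$ nine times, and test. Stop at the first outcome $1$ and take $2^j$ as the value of $k$.
\item \emph{Leave the input.} Using only writes, set a binary counter to $2^{4k}$. Repeatedly decrement it and shift it one square to the left, until it is zero.
\item \emph{Read the program.} Load $\frac12+\rho\theta$ into a \emph{main} register. In each round $j=0,\dots,R-1$, copy it to an adjacent \emph{scratch} register, apply $\maj$ to the latter $24k$ times, and test it. Record the outcome $\pi_j$. Then apply $\maj$, $\maj$ and $\ell_{b_j}$ to the main register, where $b_j=2\pi_j-1$.
\item \emph{Run it.} Carry $\pi=\pi_0\cdots\pi_{R-1}$ back to the input, simulate $\V(\pi,x)$, and halt with its output.
\end{enumerate}

We consider the transcripts in which Stage 1 stops at $j=J$. Counters can be kept on separate tracks, so we may arrange that Stage 1 stays within depth $5k$, and that in Stages 1 and 2 the head stays within $5k$ squares of the deepest square visited so far. Stage 3 takes $O(R^3)$ instructions. If $\V^R(\pi,x)\ne\bot$, the whole transcript has $O(R^5)\le R^6$ instructions, whatever the length of $x$.

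Fix $v\in W$ and run $w=(1-\varepsilon)w^0(\theta)+\varepsilon v$. We always take $\omega\le1$. Two observations will be used repeatedly. First, if nonnegative numbers satisfy $a_{i+1}\le3a_i^2+\eta$, then $6a_{i+1}\le\max\{(6a_i)^2,12\eta\}$, and so
\begin{equation}\label{eq:square}
6a_i\le\max\{(6a_0)^{2^i},12\eta\}.
\end{equation}
By Lemma~\ref{lem:stable}(b) this applies to the distance of a register from $0$ or $1$ under $\maj$, and to its distance from $1$ under $\orr$. Second, since $\maj'(z)=6z(1-z)$, we have:

\begin{quote}
(T) If an assigned value $z$ has $|z-\beta|\le2\eta$ and $\omega|z'|\le1$, then after one more $\maj$ gate the register stays within $15\eta$ of $\beta$ in norm. A test with outcome $\beta$ then satisfies (H).
\end{quote}

\begin{lemma}\label{lem:scale}
For every $x$, $\theta$ and $\omega\le1$, hypothesis \textup{(H)} holds throughout Stages 1 and 2.
\end{lemma}

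\begin{proof}
The gates of Stage 1 do not depend on $\theta$ and have slope at most $2$ on $[0,1]$. So $\omega|z'|\le2^{k+11}\eta\le1$ throughout, and all registers have norm at most $2$.

Let $j<J$. There are at most $k/2$ applications of $\orr$, after which $z\le2^{k/2}(R^{-3/4}+2\eta)\le2R^{-1/4}$. By \eqref{eq:square}, eight applications of $\maj$ give $z\le2\eta$. Now apply (T) with $\beta=0$.

Let $j=J$. While $z\le\frac1{20}$, each application of $\orr$ multiplies $z$ by at least $1.9$. As $1.9^{0.9}>2^{0.8}$, we reach $z>\frac1{20}$ within $0.9k$ applications. Each further application squares $1-z$, up to an error $\eta$. After boundedly many we have $1-z\le\frac1{10}$. By \eqref{eq:square}, after $O(\log k)$ more we have $1-z\le2\eta$, and this persists. Now apply (T) with $\beta=1$.

Stage 2 has no tests or assignments.
\end{proof}

\begin{lemma}\label{lem:read}
There are pairwise disjoint intervals $\Theta_\pi\subseteq[-1,1]$, for $\pi\in\{0,1\}^R$, each of length at least $2^{-R}$, with the following property. If $\theta\in\Theta_\pi$, then along the transcript on the empty input with outcomes $\pi$, the register tested in round $j$ is within $15\eta$ of $\pi_j$ for every $j$.
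\end{lemma}

\begin{proof}
Write $\frac12+\rho\zeta_j(\theta)$ for the value last assigned to the main register before round $j$. Then $\zeta_j$ is a polynomial in $\theta$, and it depends on $\pi$ only through $\pi_0,\dots,\pi_{j-1}$. Let $I_b=\{\zeta:\rho\le b\zeta\le1-\rho\}$. Call $\theta$ \emph{$j$-admissible} if $\zeta_i(\theta)\in I_{b_i}$ for all $i<j$, and put $\omega_j=2^{-j}R^{-15}$.

We claim that at a $j$-admissible $\theta$, hypothesis (H) holds up to the start of round $j$ for all $\omega\le\omega_j$, and that
\begin{equation}\label{eq:zeta}
|\zeta_j'|\le(1+4\rho)^{j+1}2^j\le\tfrac32\,2^j,\qquad
\zeta_j=\begin{cases}\theta+O(\rho^2)&j=0,\\ \Lambda\big(\zeta_{j-1}-\tfrac12b_{j-1}\big)+O(\rho^2)&j\ge1.\end{cases}
\end{equation}
For $j=0$, Lemmas~\ref{lem:scale} and~\ref{lem:stable}(b) with $\omega=\omega_0$ give $|\zeta_0-\theta|\le\eta/\rho$ and $|\zeta_0'-1|\le\eta/(\rho\omega_0)=R^{-28}$.

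Suppose the claim holds for $j<R$, and let $\theta$ be $(j+1)$-admissible. Since the norm increases with $\omega$, it suffices to take $\omega=\omega_{j+1}$. The value $z$ assigned to the main register has $\omega|z'|\le\rho R^{-15}$. Since $|\maj'|\le\frac32$ and $(\frac32)^{24}<2^{15}$, every value $z$ assigned to the scratch register in round $j$ has
\[
\omega|z'|\le(\tfrac32)^{24k}(\rho R^{-15}+3\eta)\le\tfrac12 .
\]
The same bound holds for the next three values of the main register. So all registers have norm at most $2$.

The scratch register starts at distance at least $\rho^2-\eta\ge2^{-4k-1}$ from $\frac12$, on the side of $\pi_j$. We have
\begin{equation}\label{eq:maj}
\maj(\tfrac12+a)=\tfrac12+\tfrac32a-2a^3 .
\end{equation}
So while this distance is at most $0.4$, each gate multiplies it by at least $1.17$, errors included. As $1.17^5>2$, it exceeds $0.4$ within $20k$ gates. By \eqref{eq:square}, after $O(\log k)$ more gates the register is within $2\eta$ of $\pi_j$, and it remains so. By (T), the tested register is within $15\eta$ of $\pi_j$ and the test satisfies (H).

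By \eqref{eq:maj}, in the coordinate $\zeta$ the map $\ell_b\circ\maj\circ\maj$ differs from $\Lambda(\zeta-\frac12b)$ by $O(\rho^2)$ in $C^1[-1,1]$. The three gates are executed with total error at most $C\eta$ in norm. This gives the formula for $\zeta_{j+1}$, and
\[
|\zeta_{j+1}'|\le(\Lambda+C\rho^2)|\zeta_j'|+\frac{C\eta}{\rho\,\omega_{j+1}}\le(2+5\rho)|\zeta_j'|+\rho2^j\le(1+4\rho)^{j+2}2^{j+1}.
\]
The claim follows.

Now choose nested intervals, one bit of $\pi$ at a time. Suppose that $\Theta$ is a closed interval of $j$-admissible points with $\zeta_j(\Theta)\supseteq[-1+\rho,1-\rho]$. For $j=0$ we may take $\Theta=[-1,1]$. For each value of $b_j$, continuity gives a closed subinterval that $\zeta_j$ maps exactly onto $I_{b_j}$. The two subintervals are disjoint, and their points are $(j+1)$-admissible. The map $\Lambda(\zeta-\frac12b)$ sends the endpoints of $I_b$ to $\pm1$. By \eqref{eq:zeta} and the intermediate value theorem, the image of each subinterval under $\zeta_{j+1}$ again contains $[-1+\rho,1-\rho]$.

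After $R$ rounds we have disjoint intervals $\Theta_\pi$ of $R$-admissible points, and $\zeta_{R-1}(\Theta_\pi)$ has length $1-2\rho$. By \eqref{eq:zeta}, $\Theta_\pi$ has length at least $(1-2\rho)/(\frac32\,2^{R-1})\ge2^{-R}$.
\end{proof}

It remains to show that the machine reads the same program on every input.

\begin{lemma}\label{lem:forget}
Let $\theta\in\Theta_\pi$. For every $x$, the transcript on $x$ with outcomes $\pi$ satisfies \textup{(H)} with $\omega=0$.
\end{lemma}

\begin{proof}
For $\omega=0$ all registers have norm at most $1$, so by Lemma~\ref{lem:scale} only the tests of Stage 3 need checking. We compare the run on $x$ with the run on the empty input, which we mark with a superscript $\circ$. Until Stage 4 the two transcripts make the same moves, and after the first instruction they scan the same letters and tags. Let $H_t=\max_{i\le t}h_i$, so that $H_t-5k\le h_t\le H_t$ in Stages 1 and 2. Lemma~\ref{lem:stable} applies to both runs during these stages, which last at most $4R^6$ steps.

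\emph{The tape ahead is nearly blank.} In these stages, in either run and for all $h$,
\begin{equation}\label{eq:blank}
\|X_{h,t}-\square\|,\ \|\widehat X_{h,t}-\square\|\ \le\ 4\cdot2^{H_t-h}.
\end{equation}
With the constant $2$ in place of $4$, this is trivial for $h\le H_t$ and true at time $0$. For $h>H_{t+1}$, equation \eqref{eq:depth} writes $X_{h,t+1}$ as a convex combination with weight at least $1-C\varepsilon$ on $X_{h,t}$, and the rest on squares of depth at least $h-2$. So the constant grows by a factor of at most $1+C\varepsilon$ in each step, and stays below $4$.

\emph{The input is forgotten.} Put $M_t=\sup_h2^h\|X_{h,t}-X^\circ_{h,t}\|$ and $\mu_t=R^{10}2^{-H_t}$, so that $\mu_{t-1}\le2\mu_t$. We claim that, until the end of Stage 2,
\begin{equation}\label{eq:forget}
M_t\le16R^5,\qquad\|S_t-S_t^\circ\|\le500\mu_t .
\end{equation}
In Stage 1 we have $H_t\le5k$. So \eqref{eq:blank} gives $M_t\le8R^5$, and the second bound is trivial.

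Let step $t$ belong to Stage 2, and assume \eqref{eq:forget} up to time $t$. For the scanned squares this gives $\|Y_i-Y_i^\circ\|\le16\mu_i$ for $i\le t$. The small terms in the proof of Lemma~\ref{lem:stable} are given by the same polynomials in both runs. When any one variable is removed from one of their monomials, what remains is $O(\varepsilon^{2/3})$. Each small term therefore differs between the runs by at most $C\varepsilon^{2/3}\mu_t$. Hence
\begin{align*}
\|S_{t+1}-S^\circ_{t+1}\|&\le\sum_{i=t-3}^t\|Y_i-Y_i^\circ\|+C\varepsilon^{2/3}\mu_t\le500\mu_{t+1},\\
\|\Mv_t-\Mv_t^\circ\|&\le C\varepsilon^{2/3}\mu_t,\\
\|\Wr_t-\Wr_t^\circ\|&\le\|Y_t-Y_t^\circ\|+C\varepsilon^{2/3}\mu_t .
\end{align*}
The last line holds because, during a write instruction, $\Wr_t$ is up to a small term the pushforward of $Y_t$ along a map that is the same in both runs.

Subtract $\square$ from every square in \eqref{eq:depth} and take the difference of the two runs. Using Lemma~\ref{lem:stable}(a) for the change in the squares, and \eqref{eq:blank} for the change in the move, we obtain
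\[
M_{t+1}\le(1+C\varepsilon)M_t+C\varepsilon^{2/3}\mu_t2^{H_t}=(1+C\varepsilon)M_t+CR^{-30}.
\]
Starting from $8R^5$, this stays below $16R^5$ for $4R^6$ steps. This proves \eqref{eq:forget}.

\emph{Stage 3.} At the end of Stage 2 we have $H_t\ge R^4$. By \eqref{eq:forget}, the two states, and all corresponding squares within distance $R^4/3$ of the head, then differ by at most $2^{-R^4/3}$. The update \eqref{eq:step}--\eqref{eq:move} has Lipschitz constant at most $C$, and the new square $u$ depends only on the state and the squares $0,u-1,u,u+1$. So during the $O(R^3)$ steps of Stage 3, the scanned squares of the two runs differ by at most $C^{O(R^3)}2^{-R^4/3}\le\eta$. By Lemma~\ref{lem:read}, the register tested in round $j$ of the run on $x$ is within $16\eta\le\varepsilon^{2/3}$ of $\pi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Choose the least sufficiently large $J$ with $R\ge T$, so that $R\le T^C$. Let $G\subseteq W$ be the Borel set of codes that implement some element of $\Pi$.

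Fix $v\in W$. Suppose that $\pi\in\{0,1\}^R$ extends an element of $\Pi$ and that $\theta\in\Theta_\pi$. By Lemmas~\ref{lem:forget} and~\ref{lem:stable}(c), the code $(1-\varepsilon)w^0(\theta)+\varepsilon v$ lies in $G$. By Lemma~\ref{lem:read}, these $\theta$ fill a subset of $[-1,1]$ of measure at least $|\Pi|2^{-T}$.

This holds for every $v$. By Fubini's theorem there is a single $\theta$ for which the code lies in $G$ for a set of $v$ of $\varphi$-measure at least $\frac12|\Pi|2^{-T}$. The map from $v$ to the code is a homothety of ratio $\varepsilon$. Hence $\varphi(G)\ge\frac12R^{-60d}|\Pi|2^{-T}$.
\end{proof}

\section{Polynomial Time: Proofs}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Call the two volume exponents $\lambda_K$ and $\lambda_E$. We show that $\lambda\le\lambda_K\le\lambda_E\le\lambda$.

Restricting the evidence to $\{K\le1/n\}$ and applying Jensen's inequality gives $\mathbb EF(D_n)\le1-\log\varphi\{K\le1/n\}$. So $\lambda\le\lambda_K$.

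If $\delta\le\frac12$ and $\delta\le p\le1$, then $-\log p\le2(1-p)\log(1/\delta)$ by convexity. With \eqref{eq:leak} this gives
\[
\varphi\{K\le2\varepsilon\log(1/\delta)\}\ge\varphi\{E\le\varepsilon\}-C\delta .
\]
If $\lambda_E<\infty$, taking $\delta=\varepsilon^{\lambda_E+1}$ shows that $\lambda_K\le\lambda_E$.

Finally, Jensen's inequality gives
\[
e^{-\mathbb EF(D_n)}\le\mathbb EZ(D_n)=\int(1-E)^n\,d\varphi\le\varphi\{E\le\varepsilon\}+e^{-n\varepsilon}.
\]
If $\lambda<\infty$, taking $n=\lceil\varepsilon^{-1}\log^2(1/\varepsilon)\rceil$ shows that $\lambda_E\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $a>\tau$, let $n$ be large, and put $T=\lceil n^a\rceil$. Apply Theorem~\ref{thm:embed} to the set of programs that have error at most $1/n$ in time $T$. A code that implements one of them has $E\le2/n$. So $\varphi\{E\le2/n\}\ge T^{-C}n^{-a}$, and Lemma~\ref{lem:volume} gives $\lambda\le(C+1)a$.

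For the lower bound, let $a>\lambda$ and let $n$ be large. Let $N=2^i$ be the least power of two that is at least $n^{a+1}$. By Lemma~\ref{lem:volume} and the bound $\varphi\{\delta(w)<1/N\}\le C/N$, the set
\[
\{w:E(w)\le1/(3n),\ \delta(w)\ge1/N\}
\]
has measure at least $n^{-a}$. For $w$ in this set, Markov's inequality gives $p(f(x)|x,w)>\frac23$ outside a set of inputs of probability $1/n$.

Use the sampler of Appendix~\ref{app:sim} with $j=0$, and output $1$ exactly when $\tilde p>\frac12$. This shows that, with probability at least $ci^{-4}n^{-a}\ge n^{-a-1}$, a random program has error at most $1/n$ in time $N^C$. Hence $\tau\le C(a+1)$. Now let $a$ decrease to $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
Suppose that $\mathrm{SAT}\in\mathsf{BPP}$. By amplification, at least half of the coin sequences give the right answer in time $\operatorname{poly}(m)$ on all inputs of length at most $m$. If $q$ has finite mean length, the inputs longer than a suitable $m=O(n)$ have probability at most $1/n$. Specifying $m$ takes $O(\log n)$ bits. So $\tau$ is finite, and hence so is $\lambda$.

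For the converse, recall that the usual self-reduction finds a satisfying assignment of a satisfiable formula $\phi$ of length $m$ from correct answers to at most $m$ queries of length $O(m)$. Let $T(\phi)$ be the least $T$ such that $\V^T(\pi,\cdot)$ answers all these queries correctly with probability at least $1/T$. Let $\phi_m$ maximise $T(\phi)$ among the satisfiable formulas of length $m$.

Let $q$ spread mass proportional to $m^{-3}$ evenly over the queries for $\phi_m$. Then $q$ has finite mean length, and each of these queries has probability at least $cm^{-4}$. A program with error less than $cm^{-4}$ answers all of them correctly. If $\lambda(\mathrm{SAT},q)<\infty$ then $\tau<\infty$, so $T(\phi_m)\le\operatorname{poly}(m)$. Running the self-reduction with polynomially many random programs, and checking the resulting assignments, shows that $\mathrm{SAT}\in\mathsf{RP}$.
\end{proof}

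\begin{proof}[Proof of Theorem~\ref{thm:P}]
Let $f\in\mathsf P$. Take a one-tape machine that computes $f$ in $O((|x|+1)^r)$ steps, where $r\ge1$, and view it as a register machine that only writes. Its compiled code $w^0$ is classical, and (H) holds automatically with $\omega=0$. Since $w^0$ is a vertex, every $w\in W$ with $|w-w^0|\le\varepsilon$ has the form $(1-\varepsilon)w^0+\varepsilon v$ with $v\in W$. For $\varepsilon\le\varepsilon_0$ and $q$ of finite mean length, Lemma~\ref{lem:stable}(c) and Markov's inequality give
\[
E(w)\le\sqrt\varepsilon+q\{x:\text{the run on $x$ has more than $\varepsilon^{-1/10}$ instructions}\}=O(\varepsilon^{1/(10r)}).
\]
As $E\le1$ everywhere, $w^0$ is a tame solution.

Conversely, let $w^*$ be a tame solution. Put $w_N=(1-\frac1N)w^*+\frac1N\bar w$, where $\bar w$ is the barycentre of $W$. Tameness for the point mass at $x$ shows that there is a least $N(x)\ge1$ such that $p(f(x)|x,w_N)>\frac23$ for all $N\ge N(x)$.

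For $m\ge1$ let $x_m$ maximise $N(x)$ among the inputs of length $m$, and let $q(x_m)$ be proportional to $m^{-3}$. If $N=N(x_m)-1$ is positive, then
\[
\tfrac13q(x_m)\le E(w_N)\le LN^{-\alpha},
\]
where $L$ and $\alpha$ belong to this $q$. So $N(x)$ is bounded by a polynomial in $|x|$. To decide $f(x)$, take $N$ to be the value of that polynomial and approximate $p(1|x,w_N)$. Since $\delta(w_N)\ge c/N$, Lemma~\ref{lem:eval} does this in deterministic polynomial time.
\end{proof}

\section{Thermodynamics: Proofs}\label{app:thermo}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For the upper bound, let $T\ge|D|$ and apply Theorem~\ref{thm:embed} to the programs that produce the labels of $D$ in time $T$. A code that implements one of them has likelihood at least $(1-1/T)^n\ge\frac14$. So $Z(D)\ge T^{-C}\mathbf m_T(D)$.

For the lower bound, cover the interior of $W$ by the layers
\[
W_{j,\ell}=\{w:\delta(w)>2^{-j-1},\ w_\ell\le2^{-j}\},
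\]
where $j\ge1$ and $\ell$ ranges over the coordinates. Fix a layer, and let $N=2^i$ be the least power of two that is at least $2^{j+1}|D|$.

Use the sampler with parameters $(\ell,j,i)$ and the following output rule. Encode the inputs of length at most $N$ injectively in $\mathbb F_2^{N+1}$. Read from the program tape a linear map $\chi:\mathbb F_2^{N+1}\to\mathbb F_2^{2i}$ and a table $\xi:\mathbb F_2^{2i}\to\{0,N^{-2},\dots,1-N^{-2}\}$. Output $1$ exactly when $\xi(\chi(x))<\tilde p$. On $\V$ all of this takes time at most $T_j=N^{C_1}$, for an integer constant $C_1\ge1$.

With probability at least $\frac12$, the map $\chi$ separates the distinct inputs of $D$. Given such a $\chi$ and given $w\in W_{j,\ell}$, the outputs on distinct inputs are independent. By \eqref{eq:leak}, the output on $x$ is $y$ with probability at least
\[
p(y|x,w)-2N^{-2}\ge\big(1-\tfrac1{2n}\big)p(y|x,w).
\]
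Repeated examples can only lower the likelihood, and they do not affect $\mathbf m_T$. Hence
\[
\mathbf m_{T_j}(D)\ge c\,i^{-4}\,2^j\int_{W_{j,\ell}}\prod_{(x,y)\in D}p(y|x,w)\,d\varphi(w).
\]
Put $a=1/(2C_1)$. Since $N<2^{j+2}|D|$, we have $2^{-j}\le4|D|/N=4|D|\,2^{-i/2}\,T_j^{-a}$. Also $T_j\ge|D|$. So the layer contributes at most $C|D|\,i^42^{-i/2}e^{-\Kt_a(D)}$ to $Z(D)$. Different values of $j$ give different values of $i$, and $\sum_ii^42^{-i/2}$ converges. Therefore $Z(D)\le C|D|\,e^{-\Kt_a(D)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Let $m\ge1$ and $T=2^{2^m}$. Each of the $T$ labellings of $\{A,B\}^m$ is a dataset, and their values of $\mathbf m_T$ are computable rationals with sum at most $1$. Let $D^{(m)}$ be the first labelling with $\mathbf m_T\le1/T$, and let $f$ agree with $D^{(m)}$ for every $m$. Then $f$ is computable.

As $\mathbf m_{T'}$ is nondecreasing in $T'$, we have $\Kt_c(D^{(m)})\ge\min\{1,c\}\log T$. The lower bound in Theorem~\ref{thm:free} therefore gives $F(D^{(m)})\ge c2^m$ for large $m$.

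Let $q(x)$ be proportional to $|x|^{-3}2^{-|x|}$ on nonempty words. By a union bound, if $n\ge Cm^42^m$ then $D_n$ contains $D^{(m)}$ with probability at least $\frac12$. The free energy is nonnegative and does not decrease when examples are added. So $\mathbb EF(D_n)\ge c2^m$. For the largest such $m$ we have $2^m\ge cn/\log^4n$.
\end{proof}

\end{document}
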